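# Exact Sampling for Differentially Private Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism gives a differentially private version of Kemeny's rule. It returns a ranking of $m$ items with probability that decays exponentially in the ranking's distance to the $n$ input rankings. The mechanism is accurate, but known implementations take time exponential in $m$ in the worst case.

We show that the cost of running it is governed by one parameter, $k=\max\{2,\lceil \epsilon n/(m-1)\rceil\}$, where $\epsilon$ is the privacy budget. On every input, an exact sample can be drawn in expected time $m^{O(k\log^3 k)}\,\mathrm{poly}(n)$. This is polynomial when $n=O(m/\epsilon)$, which is enough voters to reach any fixed normalized error. Under the randomized Exponential Time Hypothesis, time $2^{k/\log^{c}k}\,\mathrm{poly}(m,n)$ does not suffice even for approximate sampling, for some constant $c$. When $k$ is unrestricted, sampling can be hard although optimization is trivial: it is #BIS-hard on inputs whose strict majorities form a linear order.

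## 1 Introduction

Rank aggregation summarizes the rankings of many voters by a single ranking. Kemeny's rule chooses the ranking with the fewest pairwise disagreements with the voters. When ballots are sensitive, we want to approximate this choice under differential privacy, so that no single ballot noticeably affects the result.

Hay, Elagina and Miklau [14] proposed a direct solution, P-SAMPLE, which applies the exponential mechanism [22] to the Kemeny score. They implemented it by rejection sampling, with exponential worst-case running time. They suggested that the practical success of exact Kemeny solvers might carry over to sampling. They also suggested that the right algorithm depends on the *signal strength* of the data.

Later work set P-SAMPLE aside as inefficient and designed other mechanisms [2, 15]. These run in polynomial time, but their guarantees lose either a constant approximation factor or a polynomial factor in the number of voters. The question of when P-SAMPLE itself can be run has remained open.

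The question also arises outside privacy. In the Bayesian Mallows model [27], each voter reports $\tau$ with probability proportional to $e^{-\alpha K(\sigma,\tau)/m}$, where $K$ is the Kendall distance and $\sigma$ is the unknown consensus. For fixed $\alpha$ and a uniform prior, the posterior of $\sigma$ is exactly the P-SAMPLE distribution, with $k=O(1+\alpha n)$.

We prove the following.

- **An exact sampler (Theorem 4.1).** P-SAMPLE can be run exactly, on every input, in expected time $m^{O(k\log^3k)}\mathrm{poly}(n)$. The voters need not agree, and $k$ need not be small. To our knowledge, this is the first polynomial bound for arbitrary constant $k$.
- **Polynomial time with the optimal number of voters (Corollary 5.2).** For fixed $\alpha>0$ and public $n$, expected normalized error $\alpha$ is achievable in expected polynomial time from $O(m/\epsilon)$ voters under pure differential privacy. For small constant $\alpha$, this matches the $\Omega(m/\epsilon)$ lower bound of [2]. The best published polynomial-time guarantee we know of needs $\tilde O(m^{13/7}/\epsilon)$ voters [15].
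- **A nearly matching lower bound (Theorem 5.3).** Under the randomized Exponential Time Hypothesis (ETH), the exponent of the running time cannot be improved by more than a factor $\log m\cdot\mathrm{polylog}\,k$.
- **Easy optimization does not imply easy sampling (Theorem 5.4).** For unrestricted $k$, approximate sampling is #BIS-hard even when one ranking agrees with a strict majority on every pair.

Section 2 gives definitions. Section 3 contains the main argument, which approximates the normalizing constant. Section 4 derives the exact sampler, and Section 5 treats accuracy and lower bounds. Section 6 discusses related work and the origins of our tools, and Section 7 concludes.

## 2 Background

**2.1 Private rank aggregation.** The items are $[m]=\{1,\dots,m\}$ with $m\ge2$, and $\tau(a)\in\{0,\dots,m-1\}$ is the position of item $a$ in the ranking $\tau$. The Kendall distance $K(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. For a database $\mathrm T=(\tau_1,\dots,\tau_n)$, the *normalized error* of $\sigma$ is
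$$\mathrm{err}(\sigma)=\frac{\sum_iK(\sigma,\tau_i)-\min_{\sigma'}\sum_iK(\sigma',\tau_i)}{n\binom m2}.$$

**DEFINITION 1. (P-SAMPLE [14])** *Let $q=\exp(-\epsilon/\binom m2)$. P-SAMPLE outputs $\sigma$ with probability proportional to $w(\sigma)=q^{\sum_iK(\sigma,\tau_i)}$.*

Adding or removing a ranking changes each output probability by a factor of at most $e^{\epsilon}$, so the mechanism is $\epsilon$-differentially private. Replacing a ranking costs $2\epsilon$.

To make exact sampling meaningful, we take $q$ to be a rational number given with the input. Any budget can be approximated from below in this way. Factors written $\mathrm{poly}(n)$ include a polynomial in the length of $q$.

**DEFINITION 2. (SIGNAL)** *The signal of an instance is $s=\epsilon n/(m-1)$. We set $k=\max\{2,\lceil s\rceil\}$.*

Define the antisymmetric matrix
$$\theta_{ab}=\frac{s}{mn}\sum_{i=1}^n\operatorname{sgn}(\tau_i(b)-\tau_i(a)),\qquad |\theta_{ab}|\le k/m .$$
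Then $w(\sigma)=e^{-\epsilon n/2}e^{H(\sigma)}$, where $H(\sigma)=\sum_{a,b}\theta_{ab}\mathbf 1[\sigma(a)<\sigma(b)]$. Let $Z$ be the average of $e^{H(\sigma)}$ over all rankings. Restricting the database to $m'$ items, with the same $q$, gives an instance of signal $sm'/m$.

**2.2 Standard tools.** We write $\log$ for $\log_2$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The Gibbs variational principle says that
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|p)+\ln\mathbb E_p e^{f},\tag{1}$$
with equality when $\nu\propto pe^f$.

Let $\nu$ be a distribution on a product of $m$ finite sets, with marginals $\mu_a$. Its *total correlation* is $D(\nu)=\mathrm{KL}(\nu\,\|\otimes_a\mu_a)$. The chain rule gives
$$D(\nu)=\sum_b\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid x_{<b})\,\|\,\mu_b\big)=\mathrm{KL}(\nu\|\mathrm{unif})-\sum_a\mathrm{KL}(\mu_a\|\mathrm{unif}).\tag{2}$$

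## 3 Approximating the normalizing constant

**THEOREM 3.1.** *Suppose $k\le m$. A deterministic algorithm computes, in time $m^{O(k\log^3k)}\mathrm{poly}(n)$, a number $\hat Z$ with*
$$m^{-O(k\log^3k)}Z\le\hat Z\le Z .$$

We represent rankings by numerical scores and cover the score vectors by $m^{O(k\log^3k)}$ classes. Within each class, a product distribution accounts for the total weight up to a factor $m^{O(k\log k)}$. Such a distribution can be found by concave maximization.

**3.1 From rankings to scores.** Let $Q$ be the least power of two with $Q\ge2m^2$. Each item receives a score $x_a\in[Q]$. For an array $\delta=(\delta_a(y))\in\mathbb R^{m\times Q}$, define
$$H(\delta)=\sum_{a,b}\theta_{ab}\sum_{y<y'}\delta_a(y)\,\delta_b(y').$$
We identify $x\in[Q]^m$ with the array having a $1$ in each position $(a,x_a)$ and zeros elsewhere. If the scores are distinct, $H(x)$ is the value of $H$ on the ranking they induce. For an array $\mu$ whose rows are probability distributions, let
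$$F(\mu)=H(\mu)-\sum_a\mathrm{KL}(\mu_a\|\mathrm{unif}).$$

Let $B_0$ be the least power of two with $B_0\ge256k^2$. Set $B=B_0$ if $m>B_0^2$, and $B=Q$ otherwise. In both cases $L=\log B$ is $O(\log k)$. Set $\eta=1/(16L)$.

At *level* $j\in\{1,\dots,L\}$, divide $[Q]$ into $2^j$ equal intervals. The letter $I$ ranges over the intervals of all these levels. The intervals of level $L$ are called *buckets*. Write $\delta_a(I)=\sum_{y\in I}\delta_a(y)$ and $\delta(I)=(\delta_a(I))_a\in\mathbb R^m$.

Call $x$ *admissible* if its scores are distinct and, when $B<Q$, no bucket contains more than $2m/B$ of them.

**LEMMA 3.2.** *For every $\mu$, $F(\mu)\le\ln Z$. For uniform $x$, $\mathbb E\big[e^{H(x)}\mathbf 1[x\text{ admissible}]\big]\ge Z/2$.*

*Proof.* Breaking the ties of a uniform $x$ at random gives a uniform ranking $\sigma$ with $\mathbb E[H(\sigma)\mid x]=H(x)$. So $\mathbb Ee^{H(x)}\le Z$ by Jensen's inequality. Since $\theta_{aa}=0$, the mean of $H(x)$ under $\otimes_a\mu_a$ is $H(\mu)$. The first claim now follows from (1).

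A uniform $x$ has a tie with probability at most $1/4$. When $B<Q$, a Chernoff bound shows that some bucket is overloaded with probability at most $Be^{-m/(3B)}\le Be^{-B/3}<1/4$. Admissibility is invariant under permuting the items, so conditioned on it the induced ranking is uniform. ∎

Write $H=H_{\rm near}+H_{\rm far}$, according to whether $y$ and $y'$ lie in the same bucket. If $B=Q$, then $H_{\rm near}=0$. Scores in different buckets are separated by exactly one pair of sibling intervals, so
$$H_{\rm far}(\delta)=\sum_{\text{siblings } I<I'}\delta(I)^\top\theta\,\delta(I').\tag{3}$$

**3.2 Isolating a low-dimensional part.** The next lemma uses the fact that $\theta$ is an average over rankings.

**LEMMA 3.3.** *One can construct, in polynomial time, vectors $\gamma_a$ and $\gamma'_a$ for $a\in[m]$ with*
$$|\gamma_a|^2\le\tfrac km\log\tfrac{4k}\eta,\qquad |\gamma_a|^2+|\gamma_a'|^2\le\tfrac km\log 2m,\qquad \Big\|\sum_a\gamma_a'\gamma_a'^\top\Big\|\le\eta .$$
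*Moreover, $G(u)=|\sum_au_a\gamma_a|^2+|\sum_au_a\gamma_a'|^2$ satisfies $2|u^\top\theta v|\le G(u)+G(v)$ for all $u,v\in\mathbb R^m$.*

*Proof.* Let $J$ range over the dyadic intervals of ballot positions whose lengths $1,2,4,\dots$ are less than $m$. Write $u_i(J)=\sum_{a:\tau_i(a)\in J}u_a$. Then
$$u^\top\theta v=\frac s{mn}\sum_i\sum_{\text{siblings }J<J'}\big(u_i(J)v_i(J')-u_i(J')v_i(J)\big).$$
The inequality therefore holds for $G(u)=\frac k{mn}\sum_{i,J}u_i(J)^2$.

Give item $a$ the coordinates $\sqrt{k/(mn)}\,\mathbf 1[\tau_i(a)\in J]$, indexed by $(i,J)$. Those with $|J|>\eta m/(2k)$ form $\gamma_a$, and the rest form $\gamma'_a$. Each length contributes $k/m$ to the squared norm. There are at most $\log2m$ lengths in total, and at most $\log(4k/\eta)$ long ones. The short lengths sum to at most $\eta m/k$, so Cauchy–Schwarz gives $|\sum_a u_a\gamma'_a|^2\le\eta|u|^2$. ∎

We will remove the large directions among the $\gamma_a$ separately for each interval $I$, using only the items with scores in $I$. The number of directions needed is then proportional to the number of those items. This is what keeps the exponent nearly linear in $k$.

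**LEMMA 3.4.** *Let $S\subseteq[m]$ and $C=\sum_{a\in S}\gamma_a\gamma_a^\top$. There is a set $A\subseteq S$ with $|A|\le3\operatorname{tr}C/\eta$ such that $v^\top Cv\le\eta|v|^2$ for every $v$ orthogonal to $\{\gamma_a:a\in A\}$.*

*Proof.* We use the barrier method of [3]. Let $t_0=\operatorname{tr}C/\eta$. If $t_0\le1$, take $A=\emptyset$. Otherwise put $c=1/(2t_0)$ and choose items one at a time. Let $V_t$ be the orthogonal complement of the first $t$ chosen vectors. We maintain two properties:

- The compression $M_t$ of $\eta\,\mathrm{Id}-tcC$ to $V_t$ is positive definite.
- Its inverse $Y_t$, extended by zero on $V_t^\perp$, satisfies $\operatorname{tr}(CY_t)\le t_0$.

Both hold for $t=0$. Given them, $cC\preceq M_t/2$ on $V_t$. So the compression of $\eta\,\mathrm{Id}-(t+1)cC$ to $V_t$ is positive definite, and its inverse $Y$ satisfies $Y_t\preceq Y\preceq2Y_t$. Hence $\operatorname{tr}(CY)\le1/c$ and
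$$\operatorname{tr}(CY)-\operatorname{tr}(CY_t)=c\operatorname{tr}(CYCY_t)\le c\operatorname{tr}(CYCY).$$

If $\operatorname{tr}(CY)=0$, then $C$ vanishes on $V_t$ and we stop. Otherwise, by averaging, some $\gamma=\gamma_a$ with $a\in S$ satisfies
$$\frac{\gamma^\top YCY\gamma}{\gamma^\top Y\gamma}\ge\frac{\operatorname{tr}(CYCY)}{\operatorname{tr}(CY)}\ge c\operatorname{tr}(CYCY).$$
Choosing this item gives $Y_{t+1}=Y-Y\gamma\gamma^\top Y/(\gamma^\top Y\gamma)$, which restores the trace bound. After $t=\lceil2t_0\rceil\le3t_0$ steps we have $tc\ge1$, and positivity of $M_t$ proves the claim. ∎

**3.3 Labels.** Set
$$r=\big\lceil3Lk\log(4k/\eta)/\eta\big\rceil=O(k\log^3k).$$
Consider a family $A=(A_I)_I$ of sets of items with $\sum_I|A_I|\le r$. Let $P_I$ be the orthogonal projection onto the span of $\{\gamma_a:a\in A_I\}$, and let $\psi_{I,a}=((\mathrm{Id}-P_I)\gamma_a,\gamma_a')$. Define
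$$\Lambda\delta=\Big(P_I\sum_a\delta_a(I)\gamma_a\Big)_I,\qquad \Psi_j\delta=\Big(\sum_a\delta_a(I)\psi_{I,a}\Big)_{I\text{ of level }j},$$
$$C_j(\delta)=\bigoplus_{I\text{ of level }j}\ \sum_a\delta_a(I)\,\psi_{I,a}\psi_{I,a}^\top .$$
By (3) and Lemma 3.3, every array $\delta$ satisfies
$$2|H_{\rm far}(\delta)|\le|\Lambda\delta|^2+\sum_{j=1}^L|\Psi_j\delta|^2.\tag{4}$$

The range of $\Lambda$ has dimension at most $r$, and $|\Lambda x|^2\le Lkm\log2m$ for every $x$. Fix a cubic grid in this range that comes within distance $1$ of every point of that ball. It needs only $m^{O(r)}$ points.

**DEFINITION 3. (LABEL)** *A label is a pair $(A,z)$, where $A$ is a family as above and $z$ is a point of its grid. The label* fits *$x$ if $|\Lambda x-z|\le1$ and $\|C_j(x)\|\le2\eta$ for all $j$.*

**LEMMA 3.5.** *There are $m^{O(r)}$ labels, and every $x$ is fitted by at least one.*

*Proof.* A family is a set of at most $r$ pairs $(I,a)$, out of at most $2Qm$ pairs. This gives the count.

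Given $x$, apply Lemma 3.4 to $S_I=\{a:x_a\in I\}$ for each $I$. The sets $S_I$ of one level partition the items, so the resulting family has total size at most $r$. The two components of $\psi_{I,a}$ each contribute at most $\eta$ to the norm of a block of $C_j(x)$. Finally, round $\Lambda x$ to the grid. ∎

**3.4 Product distributions suffice within a label.** The following inequality bounds fluctuations by total correlation. Its hypotheses concern only the support of $\nu$. This matters because typical samples from the product of the marginals need not fit the label.

**LEMMA 3.6.** *Given vectors $f_a(y)$, write*
$$f(\delta)=\sum_{a,y}\delta_a(y)f_a(y),\qquad C(\delta)=\sum_{a,y}\delta_a(y)f_a(y)f_a(y)^\top .$$
*Let $\nu$ be a distribution on $[Q]^m$ with marginals $\mu$, and let $\beta>0$. Suppose that $\|C(x)\|\le\beta$ and $\operatorname{tr}C(x)\le t$ on the support of $\nu$. Then*
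$$\mathbb E_\nu|f(x)-f(\mu)|^2\le8\beta D(\nu)+4t .$$

*Proof.* For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. So every finitely supported real random variable $U$ satisfies
$$\mathbb E\exp\big(U-\mathbb EU-(U^2+\mathbb EU^2)/2\big)\le1 .$$
Let $p=\otimes_a\mu_a$, $v=f(x)-f(\mu)$ and $M=C(x)+C(\mu)$. Fix a vector $g$ and apply the inequality to the variables $\langle g,f_a(x_a)\rangle$, which are independent under $p$. This gives
$$\mathbb E_p\exp\big(\langle g,v\rangle-g^\top Mg/2\big)\le1 .$$
Averaging over $g\sim N(0,\mathrm{Id}/(2\beta))$ yields
$$\mathbb E_p\Big[\det\big(\mathrm{Id}+\tfrac{M}{2\beta}\big)^{-1/2}\exp\big(\tfrac12v^\top(2\beta\,\mathrm{Id}+M)^{-1}v\big)\Big]\le1 .$$
Since $C(\mu)=\mathbb E_\nu C(x)$, we have $\|M\|\le2\beta$ and $\operatorname{tr}M\le2t$ on the support of $\nu$. There the logarithm of the bracket is at least $|v|^2/(8\beta)-t/(2\beta)$. Now apply (1). ∎

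**PROPOSITION 3.7.** *Fix a label, and suppose that the set $X$ of admissible vectors it fits is nonempty. Let $\nu\propto e^H\mathbf 1_X$ have marginals $\mu$. Then, for uniform $x$,*
$$\ln\mathbb E\big[e^{H(x)}\mathbf 1_X(x)\big]\le F(\mu)+2Lk\log2m+1 .$$

*Proof.* Write $D=D(\nu)$. By (1) and (2), the left side equals
$$F(\mu)+\big(\mathbb E_\nu H(x)-H(\mu)\big)-D .$$
We bound the middle term in two parts.

*Far pairs.* Since $H_{\rm far}$ is a quadratic form and $\mathbb E_\nu x=\mu$, their contribution is $\mathbb E_\nu H_{\rm far}(x-\mu)$. We have $\mathbb E_\nu|\Lambda(x-\mu)|^2\le\mathbb E_\nu|\Lambda x-z|^2\le1$. Lemma 3.6 applies to each $\Psi_j$ with $\beta=2\eta$ and $t=k\log2m$. By (4), the contribution is at most
$$\tfrac12\big(1+16\eta LD+4Lk\log2m\big)=\tfrac D2+2Lk\log2m+\tfrac12 .$$

*Near pairs.* We may assume $B<Q$. Put
$$\kappa_{ab}(y,y')=\theta_{ab}\operatorname{sgn}(y'-y)\,\mathbf 1[y,y'\text{ share a bucket}],$$
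so that $H_{\rm near}(x)=\sum_{a<b}\kappa_{ab}(x_a,x_b)$. Define
$$h_b(y)=\sum_{a<b}\Big(\kappa_{ab}(x_a,y)-\sum_{y'}\mu_a(y')\kappa_{ab}(y',y)\Big).$$
The contribution of near pairs is $\sum_b\mathbb E_\nu h_b(x_b)$.

The function $h_b$ depends only on $x_{<b}$, and $\mathbb E_\nu h_b(y)=0$ for each fixed $y$. Admissibility gives $|h_b|\le4k/B\le1/4$. Condition on $x_{<b}$ and apply (1) to $4h_b$ with reference distribution $\mu_b$, using $e^u\le1+u+u^2$ for $|u|\le1$. Taking expectations, summing over $b$ and using (2), we obtain
$$\sum_b\mathbb E_\nu h_b(x_b)\le\frac D4+4\sum_{b,y}\mu_b(y)\,\mathbb E_\nu h_b(y)^2 .$$

For fixed $b$ and $y$, apply Lemma 3.6 to the scalars $\kappa_{ab}(\cdot,y)$ with $a<b$, and to zero for the other items. We may take $\beta=t=(k/m)^2(2m/B)$. The last term above is therefore at most $(8k^2/B)(8D+4)\le D/4+1/8$. So near pairs contribute at most $D/2+1/8$.

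The two terms $D/2$ cancel against $-D$. ∎

**3.5 Finding the product distribution.** For a label $(A,z)$, let $\mathcal K_A$ be the convex set of arrays $\mu$ such that:

- each row is a probability distribution;
- $\|C_j(\mu)\|\le4\eta$ for all $j$;
- if $B<Q$, then $\sum_a\mu_a(I)\le4m/B$ for every bucket $I$.

Define $F_{A,z}(\mu)=F(\mu)-\frac12|\Lambda\mu-z|^2$.

**LEMMA 3.8.** *$F_{A,z}$ is concave on $\mathcal K_A$.*

*Proof.* Let $\mu$ be an interior point of a segment in $\mathcal K_A$ with direction $\delta$. Then $\delta$ vanishes wherever $\mu$ does. Put $\chi^2=\sum\delta_a(y)^2/\mu_a(y)$, summed over the support of $\mu$. The second derivative along the segment is
$$2H(\delta)-\chi^2-|\Lambda\delta|^2 .$$
Cauchy–Schwarz gives $|\Psi_j\delta|^2\le\|C_j(\mu)\|\chi^2\le4\eta\chi^2$. By (4), $2H_{\rm far}(\delta)\le|\Lambda\delta|^2+\chi^2/4$. If $B<Q$, Cauchy–Schwarz within each bucket gives
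$$2H_{\rm near}(\delta)\le\frac{2k}m\sum_{\text{buckets }I}\Big(\sum_{a}\sum_{y\in I}|\delta_a(y)|\Big)^2\le\frac{8k}B\chi^2\le\frac{\chi^2}4 .$$
So the second derivative is at most $-\chi^2/2$. ∎

*Proof of Theorem 3.1.* For every label, run the ellipsoid method [13] for polynomially many steps to maximize $F_{A,z}$ over $\mathcal K_A$. Skip the label if no feasible point is found. Let $\hat Z$ be the largest value of $e^{F}$ at the points returned, rounded down within a factor of two. Lemma 3.2 gives $\hat Z\le Z$.

By Lemmas 3.2 and 3.5, some label fits admissible vectors of total weight at least $Zm^{-O(r)}$. For this label, Proposition 3.7 provides $\mu$ with
$$F(\mu)\ge\ln Z-O(r\log m).$$
As an average of fitted vectors, $\mu$ satisfies $|\Lambda\mu-z|\le1$. It also satisfies the norm and bucket constraints of $\mathcal K_A$ with a factor of two to spare.

Mix $\mu$ with an inverse-polynomial fraction of the uniform array. By continuity of entropy, we obtain a ball of inverse-polynomial radius in $\mathcal K_A$, relative to the row-sum equations, on which $F_{A,z}\ge F(\mu)-1$. The constraints are linear inequalities and linear matrix inequalities of polynomial size, and the objective is concave. Hence the ellipsoid method, with polynomially many bits of precision, finds $\hat\mu$ with
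$$F(\hat\mu)\ge F_{A,z}(\hat\mu)\ge F(\mu)-2 .$$
There are $m^{O(r)}$ labels, and $r=O(k\log^3k)$. ∎

## 4 Exact private aggregation

A crude deterministic estimate is enough for exact sampling. We use the random walk of Sinclair and Jerrum [25], followed by a rarely needed correction as in [12].

**THEOREM 4.1.** *On every database, a ranking with exactly the distribution of P-SAMPLE can be generated in expected time $m^{O(k\log^3k)}\mathrm{poly}(n)$.*

*Proof.* If $k>m$, dynamic programming over subsets of items samples exactly in time $2^m\mathrm{poly}(m,n)$. So assume $k\le m$.

Form the tree whose nodes are the prefixes of rankings. Let $W(u)$ be the total weight $w$ of the rankings that extend $u$. Up to a known factor, $W(u)$ is the normalizing constant of the instance on the remaining items, whose signal is at most $s$. Theorem 3.1 therefore gives deterministic rational estimates with
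$$W(u)/\rho\le\hat W(u)\le W(u),\qquad\rho=m^{O(k\log^3k)} .$$
At the leaves, use the exact weights.

Give the edge above $u$ weight $\hat W(u)$. Consider the lazy random walk on this weighted tree, with stationary distribution $\omega$. On the leaves, $\omega$ is proportional to $w$. The weighted degrees sum to at most $2mW(\text{root})$, so the leaves have mass at least $1/(2m)$.

The subtree at a non-root node $u$ has total weighted degree at most $2mW(u)\le2m\rho\hat W(u)$. A set of nodes that omits the root is covered by the subtrees of its topmost nodes, and the edges above those nodes leave the set. Applying this to a set or its complement shows that the graph has conductance at least $1/(2m\rho)$. By Cheeger's inequality, the lazy walk has spectral gap at least $1/(16m^2\rho^2)$.

Also $\min_u\omega(u)\ge e^{-\epsilon n}/(2m\rho\,m!)$, and $\epsilon n\le m^2$. So after $t=\mathrm{poly}(m,\rho,\log(1/\zeta))$ steps from the root, the law $p_t$ of the walk satisfies
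$$|p_t(u)/\omega(u)-1|\le\zeta\quad\text{for all }u .$$

Accept the final node $u$ with probability $(1-\zeta)\omega(u)/p_t(u)$, which lies in $[1-2\zeta,1]$. An accepted node has law exactly $\omega$. To implement this step, accept immediately with probability $1-2\zeta$. Otherwise compute $p_t(u)$ and $\omega(u)$ by brute force, and accept with the appropriate remaining probability.

Brute force takes time $(m!)^{c}\,\mathrm{poly}(t,\rho,n)$ for an absolute constant $c$. With $\zeta=(m!)^{-c}/4$, its expected cost is $\mathrm{poly}(t,\rho,n)$. Repeat until a leaf is accepted, which takes $O(m)$ rounds in expectation. ∎

The output has exactly the intended law, so it inherits the privacy guarantee of P-SAMPLE. As with the rejection sampler of [14], the guarantee covers the output and not the running time.

## 5 Theoretical analysis

**5.1 Accuracy.** The analysis in [14] uses $O(m\log m/(\alpha\epsilon))$ voters for error $\alpha$, which corresponds to a signal of order $\log m$. A constant signal is already enough.

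**PROPOSITION 5.1.** *P-SAMPLE satisfies $\mathbb E\,\mathrm{err}(\sigma)\le(1+2\ln\lceil s\rceil)/s$.*

*Proof.* Cut an optimal ranking into $g=\lceil s\rceil$ consecutive blocks of size at most $\lceil m/g\rceil$. Let $p$ be uniform over the rankings obtained by permuting within blocks. Each is within Kendall distance $\binom m2/g$ of the optimum, so it has error at most $1/g$. Also $\mathrm{KL}(p\|\mathrm{unif})\le m\ln g$.

By (1), the law of P-SAMPLE minimizes $\epsilon n\,\mathbb E\,\mathrm{err}+\mathrm{KL}(\cdot\|\mathrm{unif})$. Its expected error is therefore at most $1/g+m\ln g/(\epsilon n)$, and $m/(\epsilon n)\le2/s$. ∎

**COROLLARY 5.2.** *Let $0<\alpha\le1/2$. Suppose that $n$ is public and $n\ge Cm\log(1/\alpha)/(\alpha\epsilon)$, for a large absolute constant $C$. Then an $\epsilon$-differentially private algorithm achieves expected normalized error at most $\alpha$ in expected time $m^{O(\alpha^{-1}\log^4(1/\alpha))}\mathrm{poly}(n)$.*

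*Proof.* Run P-SAMPLE with a parameter of at most $\epsilon/2$, chosen so that $s$ is a sufficiently large constant multiple of $\alpha^{-1}\log(1/\alpha)$. Apply Theorem 4.1 and Proposition 5.1. ∎

**5.2 The exponent is nearly optimal.** Both lower bounds use $q=1-1/m^2$, for which $1/4\le\epsilon\le1/2$.

They also use McGarvey's construction [21]. Given disjoint ordered pairs of items, take a ranking in which each pair is adjacent and correctly ordered. Take a second ranking by reversing the first and then restoring the order of each pair. Together the two rankings give a margin of two to the chosen pairs and zero to all others. The same works for pairs of blocks of items.

The randomized ETH asserts that bounded-error algorithms for 3SAT need time exponential in the number of variables. We use a standard consequence, obtained from the sparsification lemma [16], Dinur's PCP theorem [7] and the reductions of [24]. There are constants $\Delta,\xi,c_0>0$ such that the following problem has no bounded-error algorithm running in time $2^{N/\log^{c_0}N}$. Given $t$ and an $N$-vertex graph of maximum degree $\Delta$, decide whether its minimum vertex cover size $\mathrm{VC}$ is at most $t$ or at least $t+\xi N$.

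**THEOREM 5.3.** *Assume the randomized ETH, and consider sampling from P-SAMPLE within total variation distance $1/10$.*

*(a) For some constant $c$, this is impossible in time $2^{k/\log^ck}\mathrm{poly}(m,n)$.*

*(b) For each fixed $\lambda>0$, it is impossible in polynomial time on the inputs with $k\le(\log m)^{1+\lambda}$.*

*Proof.* Given a graph, form the digraph with an arc $v^-\to v^+$ for every vertex $v$, and arcs $u^+\to v^-$ and $v^+\to u^-$ for every edge $uv$. Its minimum feedback arc set has size $\mathrm{VC}$ [19]. It is bipartite with maximum degree at most $\Delta+1$, so its arcs split into $\Delta+1$ matchings.

For any $m\ge2N$, replace each vertex of the digraph by a block of $b=\lfloor m/(2N)\rfloor$ items, and add dummy items to reach $m$. For each matching, include $h$ copies of the two McGarvey rankings. Then $n=2(\Delta+1)h$ and
$$\sum_iK(\sigma,\tau_i)=\text{const}+2h\cdot\mathrm{back}(\sigma),$$
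where $\mathrm{back}(\sigma)$ counts the pairs of items that $\sigma$ orders against an arc.

Choosing a random representative from each block shows that $\mathrm{back}(\sigma)\ge b^2\,\mathrm{VC}$. Keeping the blocks contiguous attains equality. Since $b\ge m/(4N)$,
$$0\le\mathrm{back}(\sigma)/b^2-\mathrm{VC}\le8(\Delta+1)N^2\,\mathrm{err}(\sigma).$$

Choose $h$ so that $s$ is a sufficiently large constant multiple of $N\log N$. By Proposition 5.1 and Markov's inequality, the middle expression is below $\xi N$ with probability at least $9/10$. So one approximate sample decides the gap problem with probability at least $4/5$.

For (a), take $m=2N$ and $c=c_0+2$. For (b), take $\log m$ to be a sufficiently large constant multiple of $(N\log N)^{1/(1+\lambda)}$. In both cases the resulting algorithm contradicts the stated consequence of ETH. ∎

**5.3 Easy optimization does not suffice.** Suppose that one ranking agrees with a strict majority on every pair. It is then the unique Kemeny optimum and can be found by sorting. The search heuristic used in [14] is exact on such inputs. We show that sampling remains hard.

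The problem #BIS asks for the number of independent sets in a bipartite graph. It is complete for a large class of approximate counting problems [8].

**THEOREM 5.4.** *Consider inputs with $1/4\le\epsilon\le1/2$ in which one ranking agrees with a strict majority on every pair. Suppose that P-SAMPLE can be sampled on these inputs, within any total variation distance $\lambda$, in time $\mathrm{poly}(m,n,1/\lambda)$. Then #BIS has a fully polynomial randomized approximation scheme.*

*Proof.* By self-reducibility [18], it suffices to sample an independent set of an $N$-vertex bipartite graph within distance $O(\lambda)$ of uniform. Let $R=\lceil N^2/\lambda\rceil$.

The items are the vertices together with $R+R^2+R^3+R^4-1$ *anchors*. The reference ranking lists the left vertices, then the right vertices, then the anchors. Group the gaps around the anchors into four consecutive regions, where region $j$ has $R^j$ gaps. Let $c_1,c_2,c_3$ be the anchors that separate the regions.

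Consider the following ideal weights on rankings.

- The weight is zero unless the anchors are in order, every left vertex precedes $c_3$, and every left vertex precedes its neighbors.
- Each left vertex placed after $c_1$ contributes a factor $R^{-2}$.
- Each right vertex placed after $c_2$ contributes a factor $R^{-2}$.

Every condition penalizes the reversal of a pair in the reference ranking. A McGarvey pair of voters multiplies the penalty on one chosen pair by $q^2$. With polynomially many voters, we can therefore realize each factor $R^{-2}$ up to a factor $q^2$, and replace each zero by a factor at most $\lambda/m!$.

Add one voter with the reference ranking, which makes every majority strict and consistent with it. When the anchors are in order, this voter changes the weight by a factor between $q^{Nm}$ and $1$. So P-SAMPLE is within $O(\lambda+N/m)=O(\lambda)$ of the ideal distribution.

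To analyze the ideal distribution, fix the region $g(v)$ of each vertex. Ignoring the edges, the number of ways to insert the vertices among the anchors is $\prod_vR^{g(v)}$ times a factor in $[1,(1+N/R)^N]$. Include the penalties, and divide by $R$ for each left vertex and by $R^2$ for each right vertex. The resulting masses are:

| Region | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Left vertex | $1$ | $1/R$ | $1$ | $0$ |
| Right vertex | $1/R$ | $1$ | $1/R$ | $1$ |

An edge from a left vertex $u$ to a right vertex $v$ requires $g(u)\le g(v)$. It imposes nothing further when $g(u)<g(v)$.

Call a feasible assignment *clean* if it uses only regions of mass $1$. Clean assignments correspond bijectively to independent sets: take the left vertices in region 3 and the right vertices in region 2. Each has weight $1+O(N^2/R)$.

Every feasible assignment maps to a clean one by moving left vertices from region 2 to 1, and right vertices from region 1 to 2 and from 3 to 4. Each moved vertex had mass $1/R$. So the unclean assignments that map to a given clean one have total weight at most
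$$\big((1+1/R)^N-1\big)(1+N/R)^N=O(N/R).$$
Reading off the independent set therefore gives a distribution within $O(N^2/R)=O(\lambda)$ of uniform. ∎

## 6 Related Work

**Private aggregation.** Hay et al. [14] introduced P-SAMPLE. Under pure differential privacy, Alabi et al. [2] gave a polynomial-time $(5+\xi)$-approximation of the average Kendall distance with additive error $O(m^3\log m/(\epsilon n))$, for any fixed $\xi>0$. They also proved the lower bound quoted in Section 1. Hillebrand et al. [15] obtained ratio $2$ with additive error $\tilde O(m^3/(\epsilon n))$, and ratio $1+\xi$ with additive error $\tilde O(m^{27/7}/(\epsilon n))$. Neither paper implements the exponential mechanism efficiently.

**Sampling permutations.** Distributions with pairwise weights arise as stationary laws of biased adjacent-transposition chains. Bhakta et al. [4] showed that this chain can mix slowly even when all biases agree with one order. Theorem 5.4 gives evidence that the obstacle applies to every algorithm. Gheissari, Lee and Vigoda [11] proved rapid mixing when the biases agree with one order and are bounded away from zero. Theorem 4.1 allows cyclic majorities and is polynomial for biases of order $1/m$. At that scale, variational formulas for the logarithm of the normalizing constant were known up to $o(m)$ for particular model families [23, 26].

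**Mean-field methods.** Low-dimensional approximation of dense problems goes back to Frieze and Kannan [10]. Conditioning on a little information and then comparing with a product distribution is the approach of [9, 17].

The closest algorithmic precedent is by Koehler, Lee and Risteski [20]. They sample Ising models with few outlying eigenvalues by combining a low-dimensional search with variational methods. In our setting the number of values per item grows with $m$, and the order relation has high rank. We handle this with subspaces chosen separately for each interval and with a separate treatment of near pairs.

**Other tools.** Dyadic decompositions of order relations are standard in privacy [5]. Lemma 3.4 adapts the method of [3], and Lemma 3.6 uses the method of mixtures for self-normalized sums [6]. The block construction in Theorem 5.3 follows hardness proofs for ranking in tournaments [1].

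## 7 Conclusion

The worst-case cost of the exponential mechanism for Kemeny aggregation is governed by the signal $\epsilon n/(m-1)$. Exact sampling takes polynomial time for bounded signal and quasi-polynomial time for polylogarithmic signal. Under the randomized ETH, the exponent is optimal up to logarithmic factors. At high signal, even a transitive majority leaves sampling #BIS-hard.

The sampler is a complexity result: its constants are large, and we have not evaluated it empirically. Our bounds also leave open whether polynomial time is possible for unbounded signals up to about $\log m$. An algorithm running in time $2^{k\,\mathrm{polylog}\,k}\mathrm{poly}(m,n)$ would nearly close that gap.
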